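# Sharp Size Lowerbounds for Stable Deep Operator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee and Roy gave a lowerbound of order $n^{1/4}$, at fixed model size, on the common branch and trunk dimension $q$ of a DeepONet that fits $n$ samples below the noise level. We determine how large $q$ must be when the learned operator is also required to be $L$-Lipschitz. For isotropic Gaussian inputs on $d_1$ sensors and a branch class of entropy $H_B$, the answer is a function of $\Xi=nd_1/(L^2H_B)$. It is $\Theta(\sqrt\Xi)$ when outputs are measured in $L^1$, $\Theta(\Xi)$ in $L^2$, and $e^{\Theta(\Xi)}$ in the norm $H^1$ on a square.

These are cases of one inequality, which covers arbitrary learned trunks of moderate size, all Gaussian input laws, several query points per input, and a scale of Lebesgue and Sobolev norms. An explicit construction shows that the inequality is sharp. It also shows that output dimension can replace the overparameterization demanded by the scalar law of robustness.

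## 1 Introduction

A Deep Operator Network (Chen & Chen, 1995; Lu et al., 2021) learns a map between function spaces, typically the solution map of a PDE. A well-posed PDE comes with a stability estimate in a particular norm. Scalar conservation laws are contractions in $L^1$, while diffusion equations have energy estimates in $L^2$ and $H^1$. It is natural to ask how large a network must be to fit its data and remain stable in the same norm.

For scalar regression, Bubeck & Sellke (2023) showed that an $L$-Lipschitz fit to $n$ noisy labels in dimension $d_1$ needs about $nd_1/L^2$ parameters. Mukherjee & Roy (2024) began the search for an analogue for DeepONets. They singled out the output dimension $q$ as the resource to bound, and obtained $q=\Omega(n^{1/4})$ at a fixed number of parameters. Their bound involves neither the input dimension nor the stability of the operator.

The scalar law does not transfer directly, because labels are point values while stability is measured in an integral norm. A network can fit a label with a narrow spike of very small norm. The dimension $q$ limits how small these spikes can be, and we compute the resulting trade-off.

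**Theorem 1.1 (Informal Statement of Theorems 4.2 and 4.3).** *Take $n$ independent noisy samples whose branch inputs are isotropic Gaussians in $\mathbb R^{d_1}$. Suppose that the trunk is too small to memorize the labels by itself. Put $\Xi=nd_1/(L^2H_B)$, where the branch entropy $H_B$ is at most the number of branch parameters times a logarithm. An $L$-Lipschitz DeepONet that fits below the noise level needs the following output dimension.*

| Output norm on $[0,1]^d$ | Order of $q$ |
|---|---|
| $L^r$, $1\le r\le2$ | $\Xi^{r/2}$ |
| $L^r$, $2\le r<\infty$ | $\Xi$ |
| $H^1$, $d\ge3$ | $\Xi^{d/(d-2)}$ |
| $H^1$, $d=2$ | $e^{\Theta(\Xi)}$ |
| $H^1$, $d=1$ | no fit unless $\Xi=O(1)$ |

*Every row is attained when $n\ln n\lesssim H_B\lesssim nd_1$.*

### 1.1 The Formal Setup of DeepONets

An input function is represented by a vector $s\in\mathbb R^{d_1}$ of sensor values, with Euclidean norm $\|s\|$. Output functions live on $U=[0,1]^d$. A branch $B:\mathbb R^{d_1}\to\mathbb R^q$ and a trunk $T:U\to\mathbb R^q$ define the DeepONet
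$$h(s,p)=\langle B(s),T(p)\rangle .$$
All its outputs $h(s,\cdot)$ lie in the span $V_T$ of the coordinates of $T$. For a norm $X$ on functions on $U$, its Lipschitz constant as an operator is
$$\operatorname{Lip}_X(h)=\sup_{s\ne s'}\frac{\|h(s,\cdot)-h(s',\cdot)\|_X}{\|s-s'\|}.$$

## 2 Related Works

Lanthaler et al. (2022) bound $q$ from below for the noiseless approximation of particular operators. For noisy data, our starting point is the following result, stated with logarithms suppressed.

**Theorem 2.1 (Mukherjee & Roy, 2024).** *Consider DeepONets with $P$ bounded parameters whose branch and trunk are bounded by $1$ and are $J$-Lipschitz in the parameters. Let the labels lie in $[-1,1]$ and have noise level $\sigma^2$. If with probability at least $1/2$ some such network has training error at most $\sigma^2-\epsilon(1+3J)$, then $q=\widetilde\Omega\big((\epsilon^2n/P)^{1/4}\big)$.*

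*Firstly,* this bound is informative only for $P\lesssim n$. Up to logarithms, a fit by a fixed margin below the noise requires $P\gtrsim n$ (see Wu et al., 2023, and Peter, 2026, Proposition 3.10). Our bounds remain informative up to $P\approx nd_1/L^2$. The price is a Gaussian input model and the appearance of $L$. Some constraint of the latter kind is unavoidable: by Theorem 4.3, a constant $q$ and $O(n\ln n)$ parameters fit independent samples if $L$ is unrestricted.

*Secondly,* laws of robustness for $K$-dimensional labels were proved by Das et al. (2025), Shmalo (2026) and Peter (2026). The closest is Peter's Theorem 5.5, which gives $L=\widetilde\Omega(\sqrt{nd_1/(KP)})$ and has the same form as our $L^2$ row. In that setting the whole output vector is observed and its geometry is fixed and Euclidean. Moreover, the factor $K$ disappears when the noise is independent of the input (his Theorem 5.6). Here only point values are observed and the space $V_T$ is learned. The dependence on $q$ persists for every noise model, and its form changes with the norm.

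*Thirdly,* fitting $m$ noisy labels from a fixed $q$-dimensional feature space is known to cost a squared $L^2$ error of order at least $m/q$ (Muthukumar et al., 2020; Holzmüller, 2021; Ghosh & Belkin, 2023). Lemmas 5.1 and 5.2 give versions of that phenomenon in Lebesgue and Sobolev norms. We combine them with a resampling of the branch inputs, in the spirit of the blowing-up method (Marton, 1986). The reduction to noise correlation and the use of bumps on a projection of the inputs are taken from Bubeck & Sellke (2023).

**Organization.** Section 3 gives the definitions and Section 4 states the theorems. Section 5 states and proves the lemmas, and Section 6 proves the lowerbound. Section 7 gives the matching construction. Section 8 lists open questions.

## 3 Our Setup

**Definition 1 (Training Datasets).** Draw $s_1,\dots,s_N$ independently from $\mu=\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_{d_1}>0$. Independently, draw query points $p_{ij}$, for $i\le N$ and $j\le m$, independent and uniform on $U$. Given all inputs, the labels $y_{ij}\in[-1,1]$ are drawn independently from a fixed conditional law given $(s_i,p_{ij})$. Put
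$$n=Nm,\qquad g(s,p)=\mathbb E[y\mid s,p],\qquad \sigma^2=\mathbb E(y-g)^2,\qquad \hat R(h)=\frac1n\sum_{i,j}\big(y_{ij}-h(s_i,p_{ij})\big)^2 .$$
We write $\Lambda(k)=\sum_{j\le k}\lambda_j$, with $\lambda_j=0$ for $j>d_1$. The case $m=1$ is that of independent samples.

**Definition 2 (Branch Functions & Trunk Functions).** Fix $\beta\ge1$. Let $\mathcal B$ be a class of Borel maps $\mathbb R^{d_1}\to[-\beta,\beta]^q$, and $\mathcal T$ a class of Lipschitz maps $U\to[-\beta,\beta]^q$. Let $\mathcal H$ be the class of DeepONets they define.

Let $D$ be the centred ball of radius $8\sqrt{N\operatorname{tr}\Sigma}$, and put $\theta=1/(\beta n^3)$. Choose smallest subsets $\mathcal B_\theta\subset\mathcal B$ and $\mathcal T_\theta\subset\mathcal T$ that approximate every member to within $\theta$ in each coordinate, uniformly on $D$ and on $U$ respectively. The entropies are $H_B=\ln|\mathcal B_\theta|$ and $H_T=\ln|\mathcal T_\theta|$, and we assume they are finite.

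Suppose, as in Mukherjee & Roy (2024), that the branch has $d_B$ parameters in a ball of radius $W$, and is $J$-Lipschitz in them uniformly on $D$. The volume bound then gives
$$H_B\le d_B\ln(1+2JW\beta n^3),$$
and likewise for the trunk.

**Definition 3 (Output Norms).** Let $X=W^{a,r}(U)$ with $0\le a\le1$ and $1\le r<\infty$. This is $L^r$ for $a=0$ and the Sobolev–Slobodeckij space for $0<a<1$. We assume that either $ar\ne d$, or $X=H^1([0,1]^2)$, which we call the *critical case*. Put
$$\kappa=1+\frac qm,\qquad r_*=\min\{r,2\},\qquad \gamma=\frac{(1-ar/d)_+}{r_*},\qquad
\rho=\begin{cases}m^{a/d}\kappa^{-\gamma}&\text{if }ar\ne d,\\[2pt] \sqrt{m/\ln(e\kappa)}&\text{in the critical case.}\end{cases}$$
Let $\Gamma=\ln(em)$ if $r=1$, and $\Gamma=1$ otherwise.

The number $\rho$ will turn out to be the $X$-norm needed to fit $m$ noisy values from the best $q$-dimensional space.

Let $P_l$ denote averaging over the dyadic cubes of side $2^{-l}$, and set $P_{-1}=0$. We use the standard Poincaré and interpolation inequalities
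$$\|f-P_lf\|_r\le C2^{-la}\|f\|_X,\qquad \|f\|_X\le C\|f\|_r^{1-a}\|f\|_{W^{1,r}}^{a}.\tag{1}$$
The positive constants $c,C$ depend only on $a,r,d$ and on the accuracy parameter ($\epsilon$, $\eta$ or $\delta$) of the statement at hand.

**An Example.** Consider $u_t=u_{xx}+f(x)$ for $(x,t)\in[0,1]^2$, with zero initial and boundary data. This is the linear part of the equation in the experiments of Mukherjee and Roy. The map $f\mapsto u$ is Lipschitz from $L^2$ to $H^1([0,1]^2)$, so this is the critical case. Let $f$ be a unit-variance Gaussian field and $s=d_1^{-1/2}(f(x_1),\dots,f(x_{d_1}))$. If the correlation length is well below the sensor spacing, then $\Sigma$ is close to $I/d_1$.

## 4 The Main Theorems

**Theorem 4.1.** *Fix $\epsilon\in(0,1)$ and $X$. There are $c,C>0$ with the following property. Suppose that*
$$H_T+q\ln(2\beta n)\le cn,\tag{2}$$
*and put $k=\lceil H_B/N\rceil$. With probability at least $1-Ce^{-cN}$, whenever $h\in\mathcal H$ has $\hat R(h)\le\sigma^2-\epsilon$, both of the following hold.*

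1. *$H_B\ge cn$ and $q\ge cm$.*
2. *For at least $\epsilon N/16$ indices $i$, there is $s_i'\in D$ with*
$$\|s_i-s_i'\|\le C\sqrt{\Lambda(k)}\qquad\text{and}\qquad\|h(s_i,\cdot)-h(s_i',\cdot)\|_X\ge c\rho/\Gamma .$$

*In particular,*
$$\operatorname{Lip}_X(h)\ \ge\ \frac cC\cdot\frac{\rho}{\Gamma\sqrt{\Lambda(k)}}.\tag{3}$$

The second conclusion locates the instability at a constant fraction of the training inputs, so it has content even when $h$ is not globally Lipschitz. A restriction on the trunk such as (2) is needed. The query points are distinct, so a trunk that memorizes their labels gives a perfect fit with $q=1$ and a constant branch.

**Theorem 4.2 (Lowerbounds for Independent Samples).** *Let $m=1$ and $\Sigma=I/d_1$, and assume (2). With probability at least $1-Ce^{-cn}$, if some $h\in\mathcal H$ has $\hat R(h)\le\sigma^2-\epsilon$ and $\operatorname{Lip}_X(h)\le L$, then $\Xi=nd_1/(L^2H_B)$ satisfies*
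$$q\ge c\,\Xi^{1/(2\gamma)}\ \text{ if }ar<d,\qquad q\ge c\,e^{c\Xi}\ \text{ in the critical case},\qquad \Xi\le C\ \text{ if }ar>d .$$

The next theorem shows how little room is left in these bounds. For $N\ge2$ put
$$j_0=\lceil72\ln N\rceil,\qquad \Lambda^\circ(k)=\sum_{j\le k}\min\{\lambda_j,\lambda_{j_0}\}.$$

**Theorem 4.3 (A Matching Construction).** *Fix $\delta\in(0,1)$ and $X$. Suppose that $q\ge Cm$ and $j_0\le k\le d_1$. There are a single trunk and a finite branch class, independent of the data, with $\beta=1$ and*
$$\ln|\mathcal B|\le CN(k+m\ln\kappa),$$
*such that the following holds with probability at least $1-N^{-1}-2e^{-cN}$ over the inputs. For every choice of labels in $[-1,1]$, some $h\in\mathcal H$ has*
$$\hat R(h)\le\delta\qquad\text{and}\qquad\operatorname{Lip}_X(h)\le\frac{C\rho}{\sqrt{\Lambda^\circ(k)}}.$$
*The class $\mathcal B$ lies in a family with $N(k+(d+1)m)$ real parameters, for which $J$ and $W$ are polynomial in $n,k,q$.*

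To compare the theorems, let $\epsilon<\sigma^2$, $\delta=\sigma^2-\epsilon$ and $k\ge m\ln\kappa$. For branch entropy of order $Nk$, the two bounds on the Lipschitz constant differ by a factor $O(\Gamma\sqrt{\Lambda(k)/\Lambda^\circ(k)})$. Here $\Gamma=1$ unless $r=1$ and $m>1$. The ratio $\Lambda/\Lambda^\circ$ is at most $\lambda_1/\lambda_{j_0}$, which is $1$ for isotropic inputs and polylogarithmic in $N$ for power-law spectra.

For isotropic inputs and $X=L^2$, the optimal trade-off in this range is therefore
$$q\cdot H_B\cdot L^2\ \asymp\ n\,d_1 .$$
For $m=1$ and $q\le n$, the condition $k\ge m\ln\kappa$ follows from $k\ge j_0$. Hence every row of Theorem 1.1 is attained. Counting real parameters instead of entropy costs one logarithm in $H_B$.

## 5 Lemmas Towards Proving Theorem 4.1

Let $\phi$ be clipping to $[-1,1]$. Let $p_1,\dots,p_m$ be independent uniform points of $U$, and let $\zeta_1,\dots,\zeta_m$ be independent random signs. For a function $f$ and a set of functions $F$, define
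$$[f]_m=\frac1m\sum_j\min\{|f(p_j)|,1\},\qquad \mathfrak R(F)=\mathbb E\sup_{f\in F}\frac1m\sum_j\zeta_j\,\phi(f(p_j)).$$
The quantity $[\cdot]_m$ is subadditive. Adding $w$ to $f$ changes the average inside $\mathfrak R$ by at most $2[w]_m$.

**Lemma 5.1.** *Let $V$ be a linear space of bounded measurable functions on $U$ with $\dim V\le q$. For $\delta\in(0,1)$ and $b>0$,*
$$\mathbb E\sup_{f\in V,\ \|f\|_r\le b}[f]_m\ \le\ \delta+C\,\Gamma\kappa^{1/r_*}b .$$

The next lemma says that a correction of norm much less than $\rho$, taken from a $q$-dimensional space, cannot correlate with noise.

**Lemma 5.2.** *Let $V$ be as above and let $v\in C(U)$.*

*(a) $\mathfrak R(v+V)\le C_0\sqrt{\dim V/m}$ for an absolute constant $C_0$.*

*(b) For $\eta\in(0,1)$ there is $c_1=c_1(\eta,a,r,d)\in(0,\eta]$ such that $\mathfrak R(v+F(V))\le\eta$, where*
$$F(V)=\Big\{f\in C(U):\ \|f\|_X\le\frac{c_1\rho}{\Gamma},\ \ \sup_U|f-f_0|\le\frac{c_1}{q+m}\text{ for some }f_0\in V\Big\}.$$

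For a label array $y\in[-1,1]^n$, write
$$\mathcal L_i(f,y)=\frac1m\sum_j\big(y_{ij}-\phi(f(p_{ij}))\big)^2 .$$
This lies in $[0,4]$ and is $4$-Lipschitz in each of $f$ and $y$ for the supremum norm. Clipping only lowers the loss, so $\hat R(h)\ge\frac1N\sum_i\mathcal L_i(h(s_i,\cdot),y)$.

**Lemma 5.3.** *Fix at most $e^{\eta^2n/16}$ maps $s\mapsto F_s$, where each $F_s\subset C(U)$ is nonempty and has $\mathfrak R(F_s)\le\eta$. With probability at least $1-2e^{-\eta^2N/16}$, each of these maps satisfies*
$$\frac1N\sum_i\inf_{f\in F_{s_i}}\mathcal L_i(f,y)\ \ge\ \sigma^2-7\eta .$$

The last lemma says that a small movement of the training inputs can make them look like a fresh sample to any one of many tests.

**Lemma 5.4.** *Let $k\ge1$ be an integer. Fix at most $e^{Nk}$ Borel sets $S\subset(\mathbb R^{d_1})^N$ with $\mu^N(S)\ge1/2$. With probability at least $1-6e^{-N/2}$, all $s_i$ lie in $D$, and each of the sets contains a point $(s_1',\dots,s_N')\in D^N$ with*
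$$\sum_i\|s_i-s_i'\|^2\le28N\Lambda(k).$$

### 5.1 Proofs of the Lemmas

We use symmetrization, the contraction principle and the bounded differences inequality in their standard forms (Boucheron et al., 2013).

#### 5.1.1 Proof of Lemma 5.1

Since $\|f\|_2\le\|f\|_r$ for $r\ge2$, we may assume $r\le2$. We may also identify functions that agree almost everywhere, because $V$ has finite dimension.

By the theorem of Lewis (1978), $V$ has a basis, written as a vector $u(x)$ with Euclidean length $|u(x)|$, such that
$$\int uu^{\top}|u|^{r-2}=I .$$
All integrals here are over $\{u\ne0\}$. Taking traces gives $\int|u|^r\le q$. If $f=\langle\alpha,u\rangle$, then
$$|\alpha|^2=\int f^2|u|^{r-2}\le|\alpha|^{2-r}\|f\|_r^r .$$
Hence $|\alpha|\le\|f\|_r$ and $|f|\le\|f\|_r|u|$.

Put $A=(m\kappa/\delta)^{1/r}$ and $G=\{|u|\le A\}$. By Markov's inequality, the complement of $G$ has measure at most $\delta$. Define
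$$Z(x)=\sum_j\zeta_j1_G(p_j)\Big\langle\frac{u(x)}{|u(x)|},u(p_j)\Big\rangle .$$
For fixed $x$, the summands are independent, symmetric and bounded by $A$. By Lewis's identity their variances are at most $A^{2-r}$. Since $\cosh z\le1+0.55z^2$ on $[-1,1]$, and $mA^{-r}\le1/\kappa\le1$,
$$\mathbb E\cosh(Z(x)/A)\le e^{0.55/\kappa}\le1+1/\kappa .$$

For $t\ge2$ and all real $z$, we have $|z/t|^t\le\sinh^2(z/2)\le\cosh z-1$. Indeed, $|z/t|^{t/2}$ is at most $|z|/2$ when $|z|\le t$, and at most $e^{|z|/2-1}\le\sinh(|z|/2)$ otherwise. Therefore
$$\mathbb E\int|Z|^t|u|^r\le q\,(tA)^t/\kappa\le m\,(tA)^t.\tag{4}$$

Take $t=r/(r-1)$ if $r>1$, and $t=2+\ln m$ if $r=1$. In both cases the conjugate exponent satisfies $t'\ge r$. If $\|f\|_r\le1$, then $|f|\le|u|$, and so $\int(|f|/|u|)^{t'}|u|^r\le\int|f|^r\le1$. Lewis's identity and Hölder's inequality give
$$\sum_j\zeta_j1_G(p_j)f(p_j)=\int\frac f{|u|}\,Z\,|u|^r\le\Big(\int|Z|^t|u|^r\Big)^{1/t}.$$
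By (4), the right side has mean at most $tAm^{1/t}\le C\Gamma m\kappa^{1/r}$. Symmetrization and contraction now yield
$$\mathbb E\sup_{f\in V,\ \|f\|_r\le1}\frac1m\sum_j1_G(p_j)|f(p_j)|\le1+C\Gamma\kappa^{1/r}.$$
Scale by $b$. The points outside $G$ add at most $\delta$ in expectation. ∎

#### 5.1.2 Proof of Lemma 5.2

(a) We have $\phi(x)=\int_{-1}^11\{x>t\}\,dt-1$. For each $t$, the sets $\{v+f>t\}$ with $f\in V$ form a class of VC dimension at most $\dim V$ (Wenocur & Dudley, 1981). A class of VC dimension $k$ has Rademacher average $O(\sqrt{k/m})$ (Vershynin, 2018, Section 8.3). Integrate over $t$.

(b) Let $\delta\in(0,1)$, to be chosen in terms of $\eta$. We fix three scales:

- $l_0$ is the largest $l\ge0$ with $2^{ld}\le\delta^2m$, or $-1$ if there is none;
- $l_1$ is the least $l$ with $2^{ld}\ge m/\delta$;
- $l_2$ is the least $l$ with $2^{ld}\ge\kappa^{r/r_*}m/\delta$.

Then $l_0<l_1\le l_2$, with $l_1-l_0\le C$ and $l_2-l_1\le C\ln(e\kappa)$. Split each $f\in F(V)$ as
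$$f=P_{l_0}f+(P_{l_2}f-P_{l_0}f)+(f-P_{l_2}f).$$

*The coarse part.* The range of $P_{l_0}$ has dimension at most $\delta^2m$. By (a), the functions $v+P_{l_0}f$ have $\mathfrak R\le C_0\delta$.

*The middle part.* Call $p_j$ *isolated* if no other sample point lies in its cube of level $l_1$. The expected fraction of points that are not isolated is at most $\delta$. If $w$ is constant on the cubes of a level $l\ge l_1$, Hölder's inequality gives
$$\frac1m\sum_{j\text{ isolated}}|w(p_j)|\le(2^{ld}/m)^{1/r}\|w\|_r .$$
Apply this to $P_{l_1}f-P_{l_0}f$, and to $P_lf-P_{l-1}f$ for $l_1<l\le l_2$. By (1), the contribution of level $l$ is at most $Ct_l\|f\|_X$, where
$$t_l=(2^{ld}/m)^{1/r}\,2^{-la}.$$
If $ar<d$, this sequence grows geometrically and $t_{l_2}\asymp m^{-a/d}\kappa^\gamma=1/\rho$. If $ar>d$, it decays geometrically and $t_{l_1}\asymp m^{-a/d}=1/\rho$. In both cases
$$\frac1m\sum_{j\text{ isolated}}|P_{l_2}f-P_{l_0}f|(p_j)\le C\|f\|_X/\rho.\tag{5}$$

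In the critical case $t_l=m^{-1/2}\le1/\rho$, which handles $P_{l_1}f-P_{l_0}f$. For the other levels, let $Q_l$ be the square of level $l$ containing an isolated point $p$. The $L^1$ Poincaré inequality gives
$$|P_{l+1}f-P_lf|(p)\le C2^l\int_{Q_l}|\nabla f| .$$
Also, with sums over $l_1\le l,l'<l_2$,
$$\Big\|\sum_l2^l1_{Q_l}\Big\|_2^2=\sum_{l,l'}2^{-|l-l'|}\le3(l_2-l_1).$$
Thus $|P_{l_2}f-P_{l_1}f|(p)\le C\sqrt{\ln(e\kappa)}\,\|\nabla f\|_{L^2(Q_{l_1})}$. The squares $Q_{l_1}$ of different isolated points are disjoint, so Cauchy–Schwarz gives (5) here too. In every case,
$$\mathbb E\sup_{f\in F(V)}[P_{l_2}f-P_{l_0}f]_m\le\delta+Cc_1 .$$

*The fine part.* Take $f_0$ as in the definition of $F(V)$, and put $w=f_0-P_{l_2}f_0$. This function lies in the fixed space $(I-P_{l_2})V$, whose dimension is at most $q$. It is uniformly within $2c_1/(m\kappa)$ of $f-P_{l_2}f$. By (1),
$$\|w\|_r\le b:=C2^{-l_2a}\,c_1\rho/\Gamma+2c_1/(m\kappa).$$
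In every case $\kappa^{1/r_*}2^{-l_2a}\le t_{l_2}\le C/\rho$, and $\Gamma\le m$. Hence $\Gamma\kappa^{1/r_*}b\le Cc_1$, and Lemma 5.1 gives
$$\mathbb E\sup_{f\in F(V)}[f-P_{l_2}f]_m\le\delta+Cc_1 .$$

Together the three parts give $\mathfrak R(v+F(V))\le(C_0+4)\delta+Cc_1$. Choose $\delta$ first, and then $c_1$. ∎

#### 5.1.3 Proof of Lemma 5.3

Put $g_{ij}=g(s_i,p_{ij})$ and $z_{ij}=y_{ij}-g_{ij}$. For every real $x$,
$$(y_{ij}-x)^2\ge y_{ij}^2-g_{ij}^2-2z_{ij}x .$$
The $N$ averages $\frac1m\sum_j(y_{ij}^2-g_{ij}^2)$ are independent, lie in $[-1,1]$ and have mean $\sigma^2$. By Hoeffding's inequality, their average is at least $\sigma^2-\eta$ except with probability $e^{-\eta^2N/2}$.

It remains to show that, for each map,
$$Y=\frac1N\sum_i\sup_{f\in F_{s_i}}\frac1m\sum_jz_{ij}\,\phi(f(p_{ij}))\le3\eta .$$
Condition on $s_1,\dots,s_N$, so that the $n$ pairs $(p_{ij},y_{ij})$ are independent. Let $y'_{ij}$ be an independent relabelling of the same inputs. Given the inputs, the differences $y_{ij}-y'_{ij}$ are independent, symmetric and bounded by $2$. Jensen's inequality and contraction bound the conditional mean of $Y$ by $\frac2N\sum_i\mathfrak R(F_{s_i})\le2\eta$.

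Changing one pair changes $Y$ by at most $4/n$. The bounded differences inequality gives $\mathbb P(Y>3\eta)\le e^{-\eta^2n/8}$. A union bound finishes the proof. ∎

#### 5.1.4 Proof of Lemma 5.4

Let $\Pi$ project onto the top $\min\{k,d_1\}$ eigenvectors of $\Sigma$. Then
$$\mathbb E\,e^{\|\Pi s\|^2/(4\Lambda(k))}=\prod_{j\le k}\Big(1-\frac{\lambda_j}{2\Lambda(k)}\Big)^{-1/2}\le e^{1/2}.$$
Applying this for $k$ and for $d_1$ shows that, except with probability $2e^{-N/2}$,
$$\sum_i\|\Pi s_i\|^2\le4N\Lambda(k),\qquad\sum_i\|s_i\|^2\le4N\operatorname{tr}\Sigma.\tag{6}$$

For each $S$, let $S'$ be the part of $S$ on which the first inequality in (6) holds. Markov's inequality gives $\mu^N(S')\ge1/4$.

A standard Gaussian vector lies at distance at least $t$ from a set of measure $\alpha$ with probability at most $e^{-t^2/4}/\alpha$ (Maurey, 1991). Take $t^2=12Nk$ and use a union bound. Except with probability $4e^{-2Nk}$, every $S'$ contains a point with
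$$\sum_i\|\Sigma^{-1/2}(s_i-s_i')\|^2\le12Nk .$$
For this point,
$$\sum_i\|(I-\Pi)(s_i-s_i')\|^2\le12Nk\lambda_{k+1}\le12N\Lambda(k),\qquad\sum_i\|\Pi(s_i-s_i')\|^2\le16N\Lambda(k).$$
Finally, (6) and $2+\sqrt{28}<8$ show that all $s_i$ and $s_i'$ lie in $D$. ∎

## 6 Proof of the (Main) Theorem 4.1

Put $\eta=\epsilon/48$ and take $c_1$ from Lemma 5.2. By enlarging $C$, we may assume that $N$ exceeds any given constant. Condition (2) gives $q\le n$, so we may assume
$$2q\beta\theta\le\frac{c_1}{q+m}\le\eta.\tag{7}$$

**Step 1: Classes that cannot fit.** Fix a $\theta$-net of $[-\beta,\beta]^q$, in the maximum norm, with at most $(2\beta n)^{3q}$ points. Apply Lemma 5.3 to the following maps, for all $T_0\in\mathcal T_\theta$:

- $F_s=\langle b_0,T_0\rangle+F(V_{T_0})$, for each $b_0$ in the net;
- $F_s=V_{T_0}$, included only if $q<cm$;
- $F_s=\{\langle B_0(s),T_0\rangle\}$ for each $B_0\in\mathcal B_\theta$, included only if $H_B<cn$.

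By (2), there are at most $3e^{3cn}\le e^{\eta^2n/16}$ maps when $c$ is small. The first two kinds have $\mathfrak R\le\eta$ by Lemma 5.2, and singletons have $\mathfrak R=0$.

**Step 2: Tests that fresh inputs pass.** For $B_0\in\mathcal B_\theta$, $T_0\in\mathcal T_\theta$ and $\hat y\in(\eta\mathbb Z\cap[-1,1])^n$, define
$$\Phi_i(s)=\inf_{f\in F(V_{T_0})}\mathcal L_i\big(\langle B_0(s),T_0\rangle+f,\ \hat y\big),$$
$$S(B_0,T_0,\hat y)=\Big\{(s_i')_{i\le N}:\ \frac1N\sum_i\Phi_i(s_i')\ge\int\frac1N\sum_i\Phi_i(s)\,d\mu(s)-\eta\Big\}.$$
By Chebyshev's inequality, each set has $\mu^N$-measure at least $1-4/(N\eta^2)\ge1/2$.

Because all arrays $\hat y$ are included, this family of sets depends only on the query points. It is therefore independent of the $s_i$. Conditionally on the query points, Lemma 5.4 applies with
$$k'=\big\lceil(H_B+H_T+n\ln(3/\eta))/N\big\rceil$$
in place of $k$.

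From now on we work on the events of Steps 1 and 2. Let $h=\langle B,T\rangle$ have $\hat R(h)\le\sigma^2-\epsilon$. Choose $B_0,T_0$ within $\theta$ of $B,T$, and $\hat y$ within $\eta$ of $y$.

**Step 3: The first conclusion.** By (7), for every $s\in D$,
$$\sup_U\big|h(s,\cdot)-\langle B_0(s),T_0\rangle\big|\le2q\beta\theta\le\eta.\tag{8}$$
If $q<cm$ or $H_B<cn$, a map of the second or third kind gives $\hat R(h)\ge\sigma^2-11\eta$. This is a contradiction, so the first conclusion holds.

It follows that $k'\le Ck$. Since the eigenvalues decrease, $\Lambda(k')\le C\Lambda(k)$.

**Step 4: The second conclusion.** Fix any $s\in\mathbb R^{d_1}$, and use the map of the first kind with $b_0$ nearest to $B_0(s)$. Replacing $b_0$ by $B_0(s)$ and $y$ by $\hat y$ costs at most $4\eta$ each. Hence
$$\frac1N\sum_i\Phi_i(s)\ge\sigma^2-15\eta\qquad\text{for every }s .$$
Integrate this over $s$. The point $(s_i')\in S(B_0,T_0,\hat y)$ supplied by Lemma 5.4 then satisfies
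$$\frac1N\sum_i\Phi_i(s_i')\ge\sigma^2-16\eta.\tag{9}$$

Put $f_i=h(s_i,\cdot)-h(s_i',\cdot)$ and $I=\{i:\|f_i\|_X>c_1\rho/\Gamma\}$. Each $f_i$ is uniformly within $2q\beta\theta$ of $\langle B(s_i)-B(s_i'),T_0\rangle\in V_{T_0}$. By (7), $f_i\in F(V_{T_0})$ for every $i\notin I$.

By (8) at $s_i'$, the function $\langle B_0(s_i'),T_0\rangle+f_i$ is uniformly within $\eta$ of $h(s_i,\cdot)$. Thus
$$\Phi_i(s_i')\le\mathcal L_i(h(s_i,\cdot),y)+8\eta\qquad(i\notin I).$$
For $i\in I$ we use $\Phi_i\le4$. With (9), this gives
$$\sigma^2-16\eta\le\sigma^2-\epsilon+8\eta+4|I|/N ,$$
so $|I|\ge\epsilon N/8$.

By Lemma 5.4, at most $\epsilon N/16$ indices have $\|s_i-s_i'\|^2>448\Lambda(k')/\epsilon$. The other indices of $I$ satisfy the second conclusion. ∎

**Proof of Theorem 4.2.** Here $\Gamma=1$ and $\kappa=1+q\le2q$. Since $H_B\ge cn$, we have $\Lambda(k)\le k/d_1\le CH_B/(nd_1)$. Inequality (3) becomes $\rho^2\le C/\Xi$. Substituting the three forms of $\rho$ gives the three claims. ∎

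## 7 The Matching Construction

We now prove Theorem 4.3. The trunk supplies a peak of small norm at most locations. The branch recognizes a training input and switches on the peaks at its query points.

### 7.1 The Trunk

Partition $U$ into $M=\nu^d\ge8m/\delta$ cubes of side $1/\nu$. With $\delta'=\delta/(16d)$, let
$$\chi(x)=\Big(1-\frac1{\delta'}\sum_{l\le d}\big(|x_l-\tfrac12|-\tfrac12+\delta'\big)_+\Big)_+ .$$
This equals $1$ on $[\delta',1-\delta']^d$ and vanishes outside $(0,1)^d$. Let $\chi_Q$ be its rescaled copy on the cube $Q$, and call $\{\chi_Q=1\}$ the *core* of $Q$.

We shall choose a kernel
$$K(x)=\sum_{\omega\in\Omega}w_\omega\cos(2\pi\omega\cdot x),\qquad w_\omega\ge0,\qquad\sum_\omega w_\omega=1,$$
with $\Omega\subset\{-\ell,\dots,\ell\}^d$, $\ell\ge1$ and $2M|\Omega|\le q$. The coordinates of the trunk are
$$\sqrt{w_\omega}\,\chi_Q(p)\cos(2\pi\nu\,\omega\cdot p)\quad\text{and}\quad\sqrt{w_\omega}\,\chi_Q(p)\sin(2\pi\nu\,\omega\cdot p),$$
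padded with zeros. For $u$ in the core of $Q$,
$$\langle T(u),T(p)\rangle=\chi_Q(p)\,K(\nu(p-u)).$$

Let $f$ be a combination of at most $m$ such peaks, in distinct cubes, with coefficients in $[-1,1]$. Since $K$ is periodic,
$$\|f\|_r\le(m/M)^{1/r}\|K\|_r,\qquad\|f\|_{W^{1,r}}\le C\nu(m/M)^{1/r}\|K\|_{W^{1,r}}.$$
By (1),
$$\|f\|_X\le C\nu^a(m/M)^{1/r}\,\|K\|_r^{1-a}\|K\|_{W^{1,r}}^a.\tag{10}$$

We claim that $M$ and $K$ can be chosen so that (10) is at most $C\rho$, with $\ell\le\kappa^C$. Except in Case 2, take the least admissible $M$. Then $M\asymp m$, and $t=\lfloor q/(2M)\rfloor$ satisfies $t\asymp\kappa$ and $t\ge9$, because $q\ge Cm$.

*Case 1: $ar>d$.* Take $K\equiv1$ and $\ell=1$. Then (10) is at most $Cm^{a/d}=C\rho$.

*Case 2: $ar<d$ and $r\le2$.* Take $K\equiv1$, $\ell=1$ and the largest $M=\nu^d\le q/2$. Then (10) is at most $Cq^{a/d}(m/q)^{1/r}\le C\rho$.

*Case 3: $ar<d$ and $r>2$.* We sparsify a narrower peak by Maurey's sampling method (see Pisier, 1981). Put $\ell=\lceil t^{r/(2d)}\rceil$ and consider the normalized Fejér kernel
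$$F(x)=\prod_{l\le d}\Big(\frac{\sin\pi\ell x_l}{\ell\sin\pi x_l}\Big)^2 .$$
It takes values in $[0,1]$ and has integral $\ell^{-d}$, so $\|F\|_r\le t^{-1/2}$. Its Fourier coefficients form a probability distribution.

Sample $t$ independent frequencies from this distribution, and let $K$ be the average of their cosines. Hoeffding's inequality at each $x$ gives $\mathbb E\|K-F\|_r^r\le Ct^{-r/2}$. Fix an outcome with $\|K\|_r\le Ct^{-1/2}$. Bernstein's inequality for trigonometric polynomials gives $\|K\|_{W^{1,r}}\le C\ell\|K\|_r$. So (10) is at most $Cm^{a/d}\ell^at^{-1/2}\le C\rho$.

*Case 4: the critical case.* Take the largest $\ell$ with $(2\ell+1)^2\le t$, and put
$$\Omega=\{-\ell,\dots,\ell\}^2,\qquad w_\omega=\frac1{Z(1+|\omega|^2)},\qquad Z=\sum_{\omega\in\Omega}\frac1{1+|\omega|^2}\asymp\ln(e\kappa).$$
Parseval's identity gives $\|K\|_{H^1}^2\le C/Z$. So (10) is at most $C\sqrt{m/Z}\le C\rho$.

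### 7.2 Fitting the Labels

Call $p_{ij}$ *good* if it lies in a core and its cube contains no other query point of input $i$. A point fails to be good with probability at most $m/M+2d\delta'\le\delta/4$. By Hoeffding's inequality over the $N$ inputs, at most $\delta n/2$ points fail, except with probability $e^{-\delta^2N/8}$.

In each core, fix a net of radius $\delta/(8\pi\sqrt d\,\ell\nu)$ with at most $C\ell^d$ points. For a good point, let $u_{ij}$ be the nearest net point in its core. Let $\alpha_{ij}$ be $y_{ij}$ rounded towards zero to a multiple of $\delta/4$. Define
$$b_i=\sum_{j\text{ good}}\alpha_{ij}T(u_{ij}),\qquad f_i=\langle b_i,T\rangle .$$
Different cubes use different coordinates, so $b_i\in[-1,1]^q$. Section 7.1 gives $\|f_i\|_X\le C\rho$.

We have $K(0)=1$, and $K$ is $2\pi\sqrt d\,\ell$-Lipschitz. Hence $|f_i(p_{ij})-y_{ij}|\le\delta/2$ at good points. At every other query point of input $i$, the cube carries no peak and $f_i(p_{ij})=0$. The total mean squared error is therefore at most $\delta^2/4+\delta/2\le\delta$.

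The vector $b_i$ is determined by at most $m$ cubes, each with a net point and an amplitude. It thus has at most $(CM\ell^d/m)^m\le\kappa^{Cm}$ possible values.

### 7.3 The Branch

Let $\xi(s)\in\mathbb R^k$ list the top $k$ eigencoordinates of $s$, with the $j$-th divided by $\sqrt{\lambda_j}$. Define
$$\tau_j=\frac{\min\{\lambda_j,\lambda_{j_0}\}}{\Lambda^\circ(k)},\qquad|x|_\tau=\sum_{j\le k}\tau_j|x_j| .$$
The weights sum to $1$ and are at most $1/j_0$. Cauchy–Schwarz gives
$$|\xi(s)|_\tau\le\|s\|\Big(\sum_j\tau_j^2/\lambda_j\Big)^{1/2}\le\frac{\|s\|}{\sqrt{\Lambda^\circ(k)}}.\tag{11}$$

Let $z$ be a standard Gaussian vector and $b>0$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\mathbb E\,e^{-b|z|_\tau}\le\exp\big(-b\sqrt{2/\pi}+b^2/(2j_0)\big).$$
Optimizing over $b$ yields $\mathbb P(|z|_\tau\le1/2)\le e^{-j_0/24}\le N^{-3}$. So, except with probability $1/N$, we have $|\xi(s_i)-\xi(s_{i'})|_\tau>1/\sqrt2$ for all $i\ne i'$. As in (6), we also have $\sum_i\|\xi(s_i)\|^2\le4Nk$, except with probability $e^{-N/2}$.

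Round $\xi(s_i)$ to the nearest $x_i\in\frac18\mathbb Z^k$. This moves it by at most $1/16$ in $|\cdot|_\tau$, and so
$$|x_i-x_{i'}|_\tau>\tfrac12\quad(i\ne i'),\qquad\sum_i\|x_i\|^2\le9Nk.\tag{12}$$
Define
$$B(s)=\sum_i\psi_i(s)\,b_i,\qquad\psi_i(s)=\min\big\{1,\ (2-8|\xi(s)-x_i|_\tau)_+\big\}.\tag{13}$$
The functions $\psi_i$ have disjoint supports, and $\psi_i(s_i)=1$. Thus $B$ is bounded by $1$ and $h(s_i,\cdot)=f_i$, which gives $\hat R(h)\le\delta$.

At most two indices contribute to any difference $h(s,\cdot)-h(s',\cdot)$. By (11),
$$\operatorname{Lip}_X(h)\le\frac{16\max_i\|f_i\|_X}{\sqrt{\Lambda^\circ(k)}}\le\frac{C\rho}{\sqrt{\Lambda^\circ(k)}} .$$

Let $\mathcal B$ consist of all maps (13) whose centres are grid points satisfying (12), and whose vectors $b_i$ have the form in Section 7.2. A volume comparison bounds the number of choices of centres by $e^{CNk}$. Hence $\ln|\mathcal B|\le CN(k+m\ln\kappa)$.

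For the last assertion, treat $x_i$, $\alpha_{ij}\in[-1,1]$ and $u_{ij}\in U$ as real parameters with $\sum_i\|x_i\|^2\le9Nk$. Sum over all $j$ in the definition of $b_i$, and clip each coordinate of (13) to $[-1,1]$. This family contains $\mathcal B$. The trunk is $C\nu\ell$-Lipschitz and $\psi_i$ is $8$-Lipschitz in $x_i$, so $J$ and $W$ are polynomial in $n,k,q$. ∎

In Cases 1 and 2, which include $L^1$ and $L^2$, the trunk is a constant-depth ReLU net with $O(q)$ nonzero weights. The branch is the fixed linear map $\xi$ followed by a constant-depth ReLU net with $O(N(k+m))$ nonzero weights.

## 8 Discussion

For Gaussian inputs, Theorems 4.1 and 4.3 identify the role of the output dimension in fitting noise. A fit needs only $q\asymp m$. Beyond that, a larger $q$ buys stability at a rate set by the output norm. In $L^2$, doubling $q$ allows the branch entropy to be halved, up to constants. In $H^1$ on a square the gain is only logarithmic, and for $ar>d$ there is none.

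At fixed branch size and Lipschitz constant, the $L^1$ law reads $n\asymp q^2$, which is the scaling that Mukherjee and Roy observed in training. Their experiments add no label noise and impose no stability constraint, so we do not claim to explain them.

Several questions remain. We do not know whether the factor $\ln(em)$ for $r=1$ is needed, and we have treated only one norm with $ar=d$. For rapidly decaying spectra, $\Lambda$ and $\Lambda^\circ$ can be far apart. The construction reaches any fixed error $\delta>0$, and exact interpolation may cost more. Finally, it is open whether gradient training finds networks near this trade-off.
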